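\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\Ke}{K_{\mathrm{even}}}
\newcommand{\Ko}{K_{\mathrm{odd}}}

\begin{document}

\title{A short proof of the classification of evolutionarily stable second-order norms under noisy and private assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reputations can support cooperation among strangers, but observers who judge privately and make mistakes come to disagree. Fujimoto and Ohtsuki asked which of the sixteen second-order social norms resist rare mutant norms in a large population of discriminators who observe every interaction. They found that only three can do so strictly. The norm that calls everyone bad always does, while Simple Standing and Shunning each do on an interval of benefit-to-cost ratios. Stern Judging never does. Their derivation combines a Gaussian approximation with a numerical comparison of all pairs of norms. Here we prove the classification by hand, for every assessment error rate in $(0,1/2)$ and every action error rate in $[0,1/2)$. One payoff identity settles fourteen norms. For the other two, a rare mutant's payoff is determined by one number and one of its two assessment maps. Elementary inequalities then show that a norm which resists two particular mutants resists all fifteen.
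\end{abstract}

\section{Introduction}
People often help others who will never have a chance to return the favor. Indirect reciprocity accounts for such behavior through reputations: a helper is judged good and is later helped by a third party~\cite{NS}. The rule by which observers judge is called a social norm. When all opinions are shared, the norms that sustain cooperation are well understood, and they include Simple Standing (SS) and Stern Judging (SJ)~\cite{OI,GHM}.

Private opinions change the picture. Two observers who disagree about a recipient may go on to disagree about the donor, so that one mistake spreads. Under SJ, opinions end up no better than coin tosses~\cite{US}. Evolutionary simulations show that other leading norms suffer as well~\cite{Hilbe}.

Against this background, Fujimoto and Ohtsuki~\cite{FO23} found that SS can still be an evolutionarily stable strategy (ESS) among the sixteen second-order norms, and that only two other norms can. Extending their earlier work~\cite{FO22}, they approximate the joint distribution of reputations by an infinite mixture of two-dimensional Gaussians. They tabulate the means and variances for every norm, truncate the recursions for the weights, bound the truncation error, and compare payoffs numerically for all pairs of norms. This last step is carried out at chosen assessment error rates, without action errors.

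Later studies treat related questions. Fujimoto and Ohtsuki~\cite{FO24} test the leading eight norms against unconditional cooperators and defectors. Murase and Hilbe~\cite{MH} use the linearity of a mutant's payoff in its behavior to obtain simple stability conditions. When opinions are correlated, as they are here, their mutants change the action rule and keep the wild-type's assessment rule. Neither analysis covers all mutants that form opinions by a different second-order norm, and we know of no earlier proof of the classification that avoids numerical comparison.

Below we give such a proof. We never solve for the joint distribution of reputations, because the payoff difference needs only the mean opinion of mutants given the opinion of wild-types. We first describe the model and derive this payoff difference. We then state the classification, settle fourteen norms by sign arguments, and treat the last two together. The Supplementary Material contains the passage to a large population and the estimates for small errors. No result from the works cited is assumed.

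\section*{Model}
We use the model of~\cite{FO23}. Each of $N$ individuals holds an opinion, good ($+1$) or bad ($-1$), of every individual. These opinions form the image matrix. In each round, a donor and a different recipient are drawn uniformly. Everyone is a discriminator: the donor intends to cooperate (C) if it thinks the recipient good, and to defect (D) otherwise. The intended action is reversed with probability $e_1\in[0,1/2)$. Cooperation costs the donor $c>0$ and gives the recipient $b>c$.

Every individual then replaces its opinion of the donor. Its norm prescribes the new opinion as a function of the action taken and of its own opinion of the recipient. The prescription is reversed with probability $e_2\in(0,1/2)$, independently across observers. We write
\[
\kappa=1-2e_1,\qquad \lambda=1-2e_2,\qquad h(x)=\frac{1+\kappa x}{2}.
\]

By the \emph{goodness} of an individual in the eyes of a group we mean the group's average opinion $x\in[-1,1]$. (This is $2p-1$, where $p$ is the goodness of~\cite{FO23}.) A random member of the group cooperates with that individual with probability $h(x)$.

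Suppose the group shares a norm. For a given action, the norm can call the donor good, copy the opinion of the recipient, reverse that opinion, or call the donor bad. If the recipient has goodness $x$, the donor's expected new goodness is then $\lambda$, $\lambda x$, $-\lambda x$ or $-\lambda$, respectively. A norm is therefore a pair $(f^\rC,f^\rD)$ of such maps, the C-map and D-map of~\cite{FO22}; see Table~\ref{tab}. We call the maps $\pm\lambda$ \emph{constant} and the maps $\pm\lambda x$ \emph{linear}.

\begin{table}[ht]
\centering
\caption{The sixteen norms, numbered as in~\cite{FO23}. SC is Scoring and SH is Shunning.}
\label{tab}
\medskip
\begin{tabular}{l|llll}
 & $f^\rD=\lambda$ & $f^\rD=\lambda x$ & $f^\rD=-\lambda x$ & $f^\rD=-\lambda$\\
\hline
$f^\rC=\lambda$ & $S_{01}$ (ALLG) & $S_{02}$ & $S_{03}$ (SS) & $S_{04}$ (SC)\\
$f^\rC=\lambda x$ & $S_{05}$ & $S_{06}$ & $S_{07}$ (SJ) & $S_{08}$ (SH)\\
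$f^\rC=-\lambda x$ & $S_{09}$ & $S_{10}$ & $S_{11}$ & $S_{12}$\\
$f^\rC=-\lambda$ & $S_{13}$ & $S_{14}$ & $S_{15}$ & $S_{16}$ (ALLB)
\end{tabular}
\end{table}

Let a fraction $\delta$ of the population use a mutant norm $\M$ and the rest a wild-type norm $\W$. With the image matrix at equilibrium, an individual's payoff is $b$ times its probability of being helped as a recipient, minus $c$ times its probability of helping as a donor. Let $u_\W$ and $u_\M$ be the payoffs in the limit $\delta\to0$, $N\delta\to\infty$. We say that $\M$ \emph{invades} if $u_\M>u_\W$ and is \emph{neutral} if $u_\M=u_\W$. We call $\W$ an \emph{ESS} if $u_\M<u_\W$ for all fifteen $\M\ne\W$.

\section*{Analysis of reputation structure}
Suppose a recipient has goodness $x$ among wild-types and $y$ among mutants. In a large population, a wild-type donor who meets this recipient acquires a new pair of goodnesses according to
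\begin{equation}\label{chain}
(x,y)\longmapsto
\begin{cases}
\bigl(f^\rC_\W(x),\,f^\rC_\M(y)\bigr)&\text{with probability }h(x),\\[2pt]
\bigl(f^\rD_\W(x),\,f^\rD_\M(y)\bigr)&\text{with probability }1-h(x).
\end{cases}
\end{equation}
For a mutant donor, $h(y)$ replaces $h(x)$. The next lemma makes this precise. It follows from the law of large numbers and is proved in Section~\ref{S1}.

\begin{lemma}\label{lem}
The Markov chain \eqref{chain} on $[-1,1]^2$ has a unique stationary law. Let $(X,Y)$ have this law. Then $|X|,|Y|\le\lambda$, the law of $X$ does not depend on $\M$, and $X=0$ if both maps of $\W$ are linear. The limiting payoffs exist and are
\[
u_\W=(b-c)\,h(\E X),\qquad u_\M=b\,h(z)-c\,h(\E Y),
\]
where $z=\E\bigl[h(Y)f^\rC_\W(X)+(1-h(Y))f^\rD_\W(X)\bigr]$.
\end{lemma}

Here $z$ is the mean goodness of a mutant among wild-types. By stationarity, replacing $Y$ with $X$ in the formula for $z$ gives $\E X$. Hence $z-\E X=\kappa\,\E[(Y-X)\Delta(X)]$, where $\Delta=(f^\rC_\W-f^\rD_\W)/2$, and so
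\begin{equation}\label{gain}
u_\M-u_\W=\frac{\kappa}{2}\,\E\Bigl[(Y-X)\bigl(\kappa b\,\Delta(X)-c\bigr)\Bigr].
\end{equation}
The first factor measures how much more willing the mutant is to help a given recipient. The second is the net return on helping that recipient. This is an analogue, for mutants with their own norm, of the linear payoff formulas in~\cite{MH}.

\section*{ESS norms}
The following theorem states the classification reported in~\cite{FO23} for $e_1=0$, and extends it to all action error rates below $1/2$.

\begin{theorem}\label{thm}
Let $0\le e_1<1/2$, $0<e_2<1/2$ and $b>c>0$.
\begin{enumerate}
\item[(a)] ALLB is an ESS.
\item[(b)] No norm other than SS, SH and ALLB is an ESS. Each of the other thirteen is invaded by ALLG or ALLB, except that all mutants are neutral against SC when $b/c=1/(\kappa\lambda)$. SJ is invaded by both ALLB and SH.
\item[(c)] For each of SS and SH there are numbers $1<L<U<\infty$, given in terms of $e_1$ and $e_2$ by \eqref{bounds}, such that the norm is an ESS exactly when $L<b/c<U$. SS is invaded by SC below its interval and by ALLG above it. SH is invaded by ALLB below its interval and by SC above it.
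\item[(d)] Let $e_1=0$ and $e_2\to0$. For SS, the cooperation rate is $1-2e_2+O(e_2^2)$, while $L\to1$ and $U\to\infty$. For SH, the cooperation rate is $e_2+O(e_2^2)$, and both $L$ and $U$ are asymptotic to $1/(2e_2)$.
\end{enumerate}
\end{theorem}

We prove (a) and (b) here, (c) in the next section, and (d) in Section~\ref{S2}. The fourteen wild-types other than SS and SH fall into three groups.

\medskip\noindent
{\bf 1. When help is not rewarded:} In the first column and the last row of Table~\ref{tab} we have $\Delta\le0$. In the central $2\times2$ block we have $X=0$ and $\Delta(X)=0$. For these eleven wild-types, the second factor in \eqref{gain} is negative.

Goodness in the eyes of ALLB is always the minimum, $-\lambda$. Under any other norm it exceeds $-\lambda$ with positive probability, because both actions occur and every map other than $-\lambda$ is at least $-\lambda^2$ on $[-\lambda,\lambda]$. By \eqref{gain}, ALLB is therefore an ESS, and it invades the other ten norms of the group.

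If $\M$ is SH, then $Y<0$ almost surely, since a defection makes $y$ negative and both maps keep it so. As $X=0$ under SJ, SH also invades SJ.

\medskip\noindent
{\bf 2. When the reward ignores the recipient:} For SC we have $\Delta=\lambda$, so \eqref{gain} has the sign of $(\kappa\lambda b-c)\,\E[Y-X]$. Here $X$ takes both values $\pm\lambda$. Thus ALLG, for which $Y=\lambda$, invades if $\kappa\lambda b>c$, and ALLB invades if $\kappa\lambda b<c$. At equality every mutant is neutral.

\medskip\noindent
{\bf 3. When helping the bad is rewarded most:} For $S_{02}$ and $S_{12}$ we have $\Delta(x)=\lambda(1-x)/2$. The variable $X$ is not constant, since $|X|=\lambda$ after one action and $|X|\le\lambda^2$ after the other. Write $\E X$ as a convex combination of $\lambda$ and $-\lambda$. The same combination of the payoff differences of ALLG and ALLB equals
\[
\frac{\kappa}{2}\,\E\Bigl[(\E X-X)\bigl(\kappa b\,\Delta(X)-c\bigr)\Bigr]=\frac{\kappa^2\lambda b}{4}\operatorname{Var}X>0 .
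\]
So one of these two mutants invades. This proves (a) and (b).\qed

\section*{Conditions for ESS}
Now let $\W$ be SS or SH. Both have $\Delta(x)=\lambda(1+x)/2$, so \eqref{gain} is a positive multiple of
\[
\Gamma=\E[(Y-X)(X-\tau)],\qquad\text{where}\quad \tau=\frac{2c}{\kappa\lambda b}-1 .
\]

Each of the two norms has one constant map. Call the corresponding action a \emph{reset}; it is C for SS and D for SH. In the stationary chain \eqref{chain}, let $n\ge0$ be the number of steps since the last reset, and let $\pi_n$ be its distribution. Then $X=x_n$, where, as in~\cite{FO22},
\begin{equation}\label{classes}
\begin{aligned}
\text{SS:}&\quad x_n=\lambda(-\lambda)^n, &\qquad \pi_{n+1}&=(1-h(x_n))\,\pi_n,\\
\text{SH:}&\quad x_n=-\lambda^{n+1}, & \pi_{n+1}&=h(x_n)\,\pi_n .
\end{aligned}
\end{equation}
The $\pi_n$ are positive and decay geometrically, so all sums below converge absolutely.

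\medskip\noindent
{\bf The payoff of an arbitrary mutant:} Put $y_n=\E[Y\mid n]$, and let $f$ be the mutant's map for the action that is not the reset. Given the past, the probability of a reset depends only on $n$. Conditioning on the absence of a reset therefore does not change the law of $Y$ given $n$. Since $f$ is affine,
\[
y_{n+1}=f(y_n).
\]
Write $y_0=sx_0$ with $s\in[-1,1]$. We have $s=1$ exactly when $\M$ and $\W$ use the same map for the reset, since any other map gives $y_0=-x_0$ or $|y_0|\le\lambda^2$. We shall need nothing more about $s$.

Set $g_n=\pi_n(x_n-\tau)$ and $a_n=g_nx_n$, and define
\[
T_\pm=\sum_{n\ge1}g_n(x_n\pm\lambda),\qquad
\Ke=a_0+a_2+\cdots,\qquad \Ko=a_1+a_3+\cdots .
\]
If $f$ is linear, it is $\sigma=\pm1$ times the linear map of $\W$, and then $y_n=s\sigma^nx_n$. From $\Gamma=\sum_ng_n(y_n-x_n)$ we obtain
\begin{equation}\label{all}
-\Gamma=
\begin{cases}
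(1-s)\,a_0+T_\pm&\text{if $f$ is the constant }\mp\lambda,\\[2pt]
(1-s)\,\Ke+(1-\sigma s)\,\Ko&\text{if $f$ is linear.}
\end{cases}
\end{equation}

\medskip\noindent
{\bf Two mutants give the bounds:} Take $s=1$ and $f$ constant. For $f=-\lambda$ we get $\Gamma=-T_+$; this mutant is SC when $\W$ is SS, and ALLB when $\W$ is SH. For $f=\lambda$ we get $\Gamma=-T_-$; this mutant is ALLG when $\W$ is SS, and SC when $\W$ is SH. So an ESS must have $T_+>0$ and $T_->0$.

Let $\mu$ and $v>0$ be the mean and variance of $X$ given $n\ge1$. Then $T_+$ has the sign of $\tau_+-\tau$, and $T_-$ has the sign of $\tau-\tau_-$, where
\begin{equation}\label{tau}
\tau_\pm=\frac{\sum_{n\ge1}\pi_n(\lambda\pm x_n)\,x_n}{\sum_{n\ge1}\pi_n(\lambda\pm x_n)}=\mu\pm\frac{v}{\lambda\pm\mu}.
\end{equation}
The first expression shows that $|\tau_\pm|\le\lambda^2$, and the second that $\tau_-<\tau_+$. Hence the numbers
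\begin{equation}\label{bounds}
L=\frac{2}{\kappa\lambda(1+\tau_+)},\qquad U=\frac{2}{\kappa\lambda(1+\tau_-)}
\end{equation}
satisfy $1<L<U<\infty$. The first mutant invades when $b/c<L$, the second invades when $b/c>U$, and each is neutral at its endpoint.

Conversely, suppose that $L<b/c<U$. Then $T_\pm>0$. Also $|\tau|<\lambda=|x_0|$, so $a_0>0$. By \eqref{all}, every mutant with constant $f$ has $\Gamma<0$. It remains to show that
\begin{equation}\label{goal}
\Ke>0\quad\text{and}\quad\Ko>0 .
\end{equation}
Indeed, \eqref{all} then gives $\Gamma<0$ for linear $f$ unless $s=\sigma=1$, that is, unless $\M=\W$.

\medskip\noindent
{\bf Stability of Simple Standing:} The $x_n$ alternate in sign, so one sum in \eqref{goal} runs over the positive $x_n$ and the other over the negative ones. If $\tau x_n\le0$, then $a_n=\pi_n(x_n^2-\tau x_n)>0$. This settles both sums when $\tau=0$, and one of them when $\tau\ne0$.

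For the other sum, let $\pm$ be the sign of $\tau$. The terms of $T_\pm$ with $\tau x_n<0$ are negative, because there $x_n\pm\lambda$ has the sign of $\tau$ and $g_n$ has the opposite sign. For the remaining terms we use $a_n-\tau g_n=\pi_n(x_n-\tau)^2\ge0$. This gives
\[
0<T_\pm\le\sum_{n\ge1,\ \tau x_n>0}\Bigl(a_n+\frac{\lambda}{|\tau|}\,\tau g_n\Bigr)
\le\Bigl(1+\frac{\lambda}{|\tau|}\Bigr)\sum_{n\ge1,\ \tau x_n>0}a_n .
\]
Together with $a_0>0$, this proves \eqref{goal}.

\medskip\noindent
{\bf Stability of Shunning:} Put $k=\lambda h(\tau)>0$. By \eqref{classes},
\[
a_{n+1}=\lambda h(x_n)\,\pi_n(\lambda x_n^2-\tau x_n)\le\lambda h(x_n)\,a_n\le k\,a_n .
\]
The last step holds because $x_n<0$, so that $(h(x_n)-h(\tau))\,a_n=\frac{\kappa}{2}\pi_nx_n(x_n-\tau)^2\le0$. Moreover, $\sum_{n\ge1}a_n=(T_++T_-)/2>0$. Grouping consecutive terms in pairs, we find
\[
0<\sum_{n\ge1}a_n\le(1+k)\,\Ko,\qquad 0<\sum_{n\ge0}a_n\le(1+k)\,\Ke .
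\]
This proves \eqref{goal} and completes the proof of (c).\qed

\section*{Discussion}
The proof shows what singles out SS and SH. For conditional help to be stable, the reward $\Delta$ must increase with the recipient's goodness, and goodness must vary among recipients. SJ has the first property but loses the second, since both of its maps contract toward zero. SS and SH have both, because their constant maps keep restoring agreement among observers. By \eqref{tau}, it is the positive variance $v$ that makes their intervals nonempty. This agrees with the finding of Murase and Hilbe~\cite{MH} that stable cooperation requires correlated opinions. Their upper bound for SS is near $b/c=2$ for small errors, whereas $U\to\infty$ in (d). The mutants differ: their unconditional cooperator ignores its opinions, while ALLG acts on its own assessment errors.

We have defined an ESS by strict inequalities. By Theorem~\ref{thm}, another convention for ties could matter only at the endpoints $L$ and $U$, and for SC at $\kappa\lambda b=c$. The last tie does not give a fourth stable norm. If ALLB has a fixed frequency $\delta>0$ in a large SC population, an individual who helps with probability $\gamma$ earns a constant plus $((1-\delta)\kappa\lambda b-c)\gamma=-\delta c\gamma$. Thus ALLB, which helps less, does better.

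Fujimoto and Ohtsuki also describe the shape of their plotted boundaries: the interval of SS widens as $e_2$ decreases, and that of SH is widest near $e_2=0.1$. Equations \eqref{classes}, \eqref{tau} and \eqref{bounds} give these curves exactly. For $e_1=0$, part (d) shows that the interval of SS tends to $(1,\infty)$. Together with $|\tau_\pm|\le\lambda^2$, it also shows that the ratio $U/L$ for SH tends to $1$ at both ends of the error range. We have not proved monotonicity or located the maximum; neither enters the classification.

The argument uses two features of the model. Everyone observes every round, and the new opinion of a donor does not depend on the old one. These features make \eqref{chain} a Markov chain. It would be interesting to know whether conditional means of mutant opinions also suffice under partial observation, or for the third-order norms studied in~\cite{FO24}.

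\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\section{Calculation of equilibrium state and expected payoff}\label{S1}
This section proves Lemma~\ref{lem}.

\medskip\noindent
{\bf Uniqueness:} We use a standard coupling for contracting random maps (compare~\cite{DF}). All four maps take values in $[-\lambda,\lambda]$. Under any stationary law, therefore, $|X|,|Y|\le\lambda$, and each action has probability at least $h(-\lambda)>0$ at every step.

Start two independent copies of \eqref{chain} from stationary laws. If both maps of $\W$ are linear, then $|X|$ has the law of $\lambda|X|$, so $X=0$ in both copies. Otherwise some action has a constant map under $\W$, and almost surely the copies eventually take that action at the same step. In either case their first coordinates come to agree. From then on we let them take the same actions, so that the distance between their second coordinates is multiplied by at most $\lambda$ at each step. The two stationary laws are thus equal. The same argument applies to the first coordinate alone, which is a Markov chain that does not involve $\M$.

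\medskip\noindent
{\bf Existence and convergence:} For finite $N$, assessment errors can produce any list of opinions about the donor. The image matrix is thus an irreducible finite Markov chain, and we take it in its stationary state. Opinions about an individual change only when that individual is the donor, and the donor is drawn independently of the matrix. Hence, for $A\in\{\W,\M\}$, the pair of goodnesses of a random $A$-user has the same law as the \emph{updated} pair of a donor conditioned to use $A$.

Outside an event of probability $o(1)$, the recipient of this donor is a uniformly chosen wild-type. Let $(x,y)$ be the recipient's pair. Given the matrix and the recipient, the donor is uniform among the other $A$-users. It therefore cooperates with probability $h(x)+o(1)$ if $A=\W$, and $h(y)+o(1)$ if $A=\M$, with uniform error terms. Given also the action $\alpha$, the updated pair has mean $(f_\W^\alpha(x),f_\M^\alpha(y))$. Each coordinate is an average of at least $N\delta$ independent signs, so its variance is at most $1/(N\delta)\to0$.

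By compactness, the laws of a wild-type's pair have subsequential weak limits. Testing the case $A=\W$ against continuous functions shows that every such limit is stationary for \eqref{chain}. So a stationary law exists, and by uniqueness the laws converge to it. The case $A=\M$ then shows that a mutant's mean goodness among wild-types tends to $z$.

Finally, an individual's partner is a wild-type with probability $1-o(1)$, and $h$ is affine. In the limit, a wild-type both gives and receives help with probability $h(\E X)$. A mutant gives help with probability $h(\E Y)$ and receives it with probability $h(z)$. These are the stated payoffs.\qed

\section{Calculation for small assessment error}\label{S2}
This section proves Theorem~\ref{thm}(d). Let $e_1=0$. The cooperation rate $h(\E X)$ is the probability that a step of the stationary chain is a cooperation. It equals $\pi_0$ for SS and $1-\pi_0$ for SH.

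\medskip\noindent
{\bf Simple Standing:} By \eqref{classes}, the ratios $\pi_{n+1}/\pi_n$ for $n=0,1,2$ are $e_2$, $1-O(e_2)$ and $O(e_2)$. All the ratios are at most $1$, and those with even $n$ are at most $1/2$. Hence
\[
\pi_1=e_2\pi_0,\qquad \pi_2=(1-O(e_2))\,\pi_1,\qquad \sum_{n\ge3}\pi_n\le4\pi_3=O(e_2)\,\pi_1 ,
\]
and so $\pi_0=1-2e_2+O(e_2^2)$. Given $n\ge1$, the law of $X$ tends to the uniform law on $\{-1,1\}$. Thus $\mu\to0$ and $v\to1$, and \eqref{tau} gives $\tau_\pm\to\pm1$. By \eqref{bounds}, $L\to1$ and $U\to\infty$.

\medskip\noindent
{\bf Shunning:} The first ratio is $e_2$, the second is at most $2e_2$, and all are at most $1/2$. Hence $\pi_1=e_2\pi_0$ and $\pi_n\le2^{3-n}e_2\pi_1$ for $n\ge2$, which gives $1-\pi_0=e_2+O(e_2^2)$. By \eqref{tau},
\[
1+\tau_\pm=\frac{\sum_{n\ge1}\pi_n(1\mp\lambda^n)(1-\lambda^{n+1})}{\sum_{n\ge1}\pi_n(1\mp\lambda^n)} .
\]
Each factor in parentheses is positive and at most $n$ times its value at $n=1$. Each sum is therefore $1+O(e_2)$ times its first term. It follows that $1+\tau_\pm\sim1-\lambda^2\sim4e_2$, and \eqref{bounds} gives $L\sim U\sim1/(2e_2)$.\qed

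\end{document}
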